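# Learning Mixtures of Product Distributions in Quasi-Polynomial Time with Tempered Exponential Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with a separable divergence is a heuristic for fitting a mixture of product distributions. Fitting one with a guarantee has been expensive: for $k$ components over $\{0,1\}^d$, the fastest algorithm we know of takes time $d^{O(k^2)}$ and needs the data to follow the model exactly. In this paper, we show that time $d^{O(\log(k/\varepsilon))}$ is enough, with no assumption on the data. From samples of any distribution, our algorithm builds a density whose squared Hellinger error is at most twice that of the best mixture, plus $\varepsilon$. The order $\log k$ of the exponent is optimal for statistical query algorithms, and no constant below 2 is possible for all $k$ with subexponentially many samples. The result extends to all finite alphabets and to log-concave coordinates. The algorithm also clusters at logarithmic separation, even when most of the data are outliers. It rests on the tempered exponential measures of Amid, Nock and Warmuth at $t=0$, whose mixtures can be fitted globally.

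## 1 Introduction

Behind $k$-means stands a generative model, a mixture of spherical Gaussians. Changing the exponential family changes the distortion to another Bregman divergence (Banerjee et al., 2005). In applications that divergence is usually a sum over coordinates, so the model is a *mixture of product distributions*, also called a latent class or naive Bayes model. The usual ways of fitting it have two weaknesses: outliers displace the centers, and the iterations stop at local optima.

Amid, Nock and Warmuth (2022) addressed the first weakness. They replaced exponential families with *tempered exponential measures* (TEMs) and gave conditions under which an outlier has bounded influence on a center. They left initialization with guarantees as a direction for future work. The larger question is whether the mixture itself can be learned, globally and robustly, at a reasonable cost.

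Even without outliers, this question has a long history (Kearns et al., 1994). For $k$ components on $\{0,1\}^d$, Feldman, O'Donnell and Servedio (2008) obtained time $(d/\varepsilon)^{O(k^3)}$, and Chen and Moitra (2019) lowered the exponent to $O(k^2)$. At constant accuracy, the known lower bounds only call for an exponent of order $\log k$.

**We close this exponential gap, and we do so for arbitrary data.** Let $F_0$ be the squared Hellinger distance, which is the divergence of TEMs at $t=0$. Given samples from any distribution $P$ over $d$ coordinates with $s$ values each, we compute in time $(ds)^{O(\log(k/\varepsilon))}$ a density $Q$ with

$$F_0(P,Q)\le 2\min_M F_0(P,M)+\varepsilon ,$$

where $M$ ranges over mixtures of $k$ product distributions (Theorem 2). There is no condition on separation, rank, weights or small probabilities.

The argument has four steps: (i) near a rough guess of a component, a TEM with low-degree statistics approximates that component accurately; (ii) mixtures of such models can be fitted globally; (iii) the fitted density overlaps every component that it can represent, whatever else the data contain; and (iv) its one-coordinate predictions along a random sample are again rough guesses. The quality of the guesses in (iv) does not depend on those in (i), so we can add coordinates one at a time without accumulating error.

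The same algorithm clusters (Theorem 3) and handles real-valued data (Theorem 4). Section 6 shows that both the exponent and the factor 2 are sharp. Complete proofs are in the Appendix.

## 2 Problem and related work

Let $\Sigma$ be an alphabet of size $s\ge2$. A product distribution on $\Sigma^d$ is written $p=p_1\otimes\cdots\otimes p_d$. The class $\mathcal M_k$ consists of the mixtures $M=\sum_{z=1}^k w_z\,p^{(z)}$ of $k$ product distributions. For nonnegative functions $P,Q$, the *affinity* is

$$A(P,Q)=\sum_x\sqrt{P(x)Q(x)} .$$

For distributions we put

$$F_0(P,Q)=1-A(P,Q)=\tfrac12\|\sqrt P-\sqrt Q\|^2 ,$$

where $\|\cdot\|$ is the Euclidean norm. Since $F_0\le \mathrm{TV}\le\sqrt{2F_0}$, learning an exact mixture in $F_0$ and in total variation are the same problem, up to squaring $\varepsilon$.

A learner receives independent samples from $P$. It outputs a distribution $Q$ that can be evaluated and sampled within its own time bound. We do not require $Q\in\mathcal M_k$. Time counts samples and real arithmetic operations, including square roots.

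*Without outliers*, the case $k=2$ was solved by Freund and Mansour (1999) and by Cryan, Goldberg and Goldberg (2001). The general bounds are those quoted above. Chen and Moitra (2019) also reach the exponent $O(\log k)$, with a leading factor depending on $k$, when every coordinate mean lies in $\{0,\frac12,1\}$. Other algorithms assume rank or separation conditions (Chaudhuri and Rao, 2008; Jain and Oh, 2014; Gordon et al., 2024). Axis-aligned Gaussians are learnable in polynomial time for constant $k$ (Feldman, O'Donnell and Servedio, 2006). Quasi-polynomial dependence on $k$ is known for spherical Gaussians (Diakonikolas and Kane, 2020).

*With outliers*, Diakonikolas et al. (2016) treat one binary product distribution and mixtures of two balanced ones. Spherical Gaussians, and related distributions with bounded moments, can be clustered robustly in quasi-polynomial time when their means are well separated in Euclidean distance (Diakonikolas, Kane and Stewart, 2018; Hopkins and Li, 2018; Kothari, Steinhardt and Steurer, 2018). Our clustering result measures separation in Hellinger distance, which gives rare features their proper weight.

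Two earlier algorithms are closest to ours in design. For Gaussian mixtures, Gatmiry, Kelner and Lee (2024) alternate between low-degree fitting around warm starts and extracting new warm starts from the fit; see also Chen, Kontonis and Shah (2024). To find the product state closest to a quantum state, Bakshi et al. (2025) sweep through the qubits, maintain a cover, and truncate to low Hamming weight around its elements. We borrow the alternation from the first work, and the sweep and truncation from the second. The quantum algorithm can measure in bases of its choice. We only have classical samples, and steps (ii) to (iv) make up for this.

## 3 Mixtures of co-densities

A TEM has density $\tilde p\propto[1+(1-t)\theta^\top\phi]_+^{1/(1-t)}$ with respect to a base measure. It is scaled so that its *co-density* $\tilde p^{\,2-t}$ integrates to one. At $t=0$, a co-density is the square of a clipped affine function, and the tempered KL divergence between two TEMs is $F_0$ between their co-densities. We take a product distribution as base measure and low-degree monomials as statistics.

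**Definition 1.** Let $q$ be a product distribution. For each $j$, complete $e_{j,0}=\sqrt{q_j}$ to an orthonormal basis $e_{j,0},\dots,e_{j,s-1}$ of $\mathbb R^\Sigma$. For $a\in\{0,\dots,s-1\}^d$, let $e^q_a(x)=\prod_j e_{j,a_j}(x_j)$, and let $|a|$ be the number of nonzero entries of $a$. Put

$$V_D(q)=\operatorname{span}\{e^q_a:|a|\le D\}.$$

For a list $\mathcal L$ of product distributions, $\mathcal Q_D(\mathcal L)$ is the convex hull of the distributions $f^2$, where $f$ is a unit vector of some $V_D(q)$ with $q\in\mathcal L$.

The dimension of $V_D(q)$ is at most $(ds)^D$. When $q$ has full support, its elements are the functions $\sqrt q\,g$, where $g$ is a sum of functions of at most $D$ coordinates. Since $g^2=[g]_+^2+[-g]_+^2$, the members of $\mathcal Q_D(\mathcal L)$ are then mixtures of co-densities at $t=0$. They can be written

$$Q(x)=\sum_{q\in\mathcal L}\ \sum_{|a|,|b|\le D}W^q_{ab}\,e^q_a(x)\,e^q_b(x),\qquad W^q\succeq0,\quad\sum_q\operatorname{tr}W^q=1. \tag{1}$$

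They are thus positive semidefinite models in the sense of Marteau-Ferey, Bach and Rudi (2020). Their marginals have a closed form, so they are easy to condition and to sample (Appendix, Section I).

Step (i) is the following truncation bound.

**Lemma 1.** *Let $p,q$ be product distributions, and let $f$ be the orthogonal projection of $\sqrt p$ on $V_D(q)$. Then*

$$\|f-\sqrt p\|^2\le 2^{-D-1}\prod_{j=1}^d\min\{2,\ A(p_j,q_j)^{-2}\}.$$

(Proof in Appendix, Section II.) A guess $q$ with affinity only $1/\mathrm{poly}(k)$ to $p$ therefore gives accuracy $\varepsilon$ at degree $O(\log(k/\varepsilon))$. No bound on the ratio $p/q$ is needed.

Step (ii) fits the model.

**Lemma 2.** *Let $\mathcal L$ contain the uniform distribution, let $N=\sum_{q\in\mathcal L}\dim V_D(q)$, and let $\tau,\delta\in(0,1)$. From samples of any $P$, one can compute an everywhere positive $Q\in\mathcal Q_D(\mathcal L)$ in time $\mathrm{poly}(N,d,s,1/\tau,\log(1/\delta))$ such that, with probability at least $1-\delta$,*

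$$\mathbb E_P[f^2/Q]\le(1+\tau)\|f\|^2\qquad\text{for all }q\in\mathcal L,\ f\in V_D(q). \tag{2}$$

*The samples are used only to estimate expectations of $[-1,1]$-valued functions to within $\tau^2/(64N^2)$.*

(Proof in Appendix, Section III.) Inequality (2) is the approximate optimality condition for maximum likelihood over mixtures (Lindsay, 1983). We reach it by adding components greedily, as in Li and Barron (1999). For most families, finding the best component to add is a hard nonconvex problem. Here it is an eigenvector computation.

## 4 Two information theoretic results

The first result turns (2) into robustness, which is step (iii).

**Lemma 3.** *Let $P,M\ge0$ have total mass at most one, and let $Q>0$ satisfy $\sum_xP(x)M(x)/Q(x)\le C$. Then*

$$\min\{A(P,Q),\,A(M,Q)\}\ge A(P,M)^2/\sqrt C .$$

(Proof in Appendix, Section IV.) Maximum likelihood over a convex set is known to be robust in Hellinger distance (Baraud and Birgé, 2018). We need the form above because it stays informative when $A(P,M)$ is small, as it is when $M$ is one component among many.

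The second result extracts product distributions from an arbitrary density, which is step (iv). For a distribution $Q>0$ and a point $x\in\Sigma^d$, define the product distribution

$$Q^x=Q^x_1\otimes\cdots\otimes Q^x_d,\qquad Q_j^x=Q(X_j=\cdot\mid X_1=x_1,\dots,X_{j-1}=x_{j-1}).$$

It records the predictions that $Q$ makes while reading $x$.

**Lemma 4.** *For every product distribution $p$ and every distribution $Q>0$,*

$$\sum_x\frac{\sqrt{p(x)Q(x)}}{A(p,Q^x)}=1. \tag{3}$$

*Consequently, if $A(p,Q)\ge\gamma$, then $\Pr_{x\sim Q}[A(p,Q^x)\ge\gamma/2]\ge\gamma^2/4$.*

(Proof in Appendix, Section V.) Identity (3) is a discrete case of the multiplicative decomposition behind Hellinger processes (Jacod and Shiryaev, 2003, Chapter IV). We use it as a seeding rule. Its success probability does not depend on $d$.

## 5 Learning and clustering

Write $P_{\le i}$ for the marginal of $P$ on the first $i$ coordinates, and $u$ for the uniform distribution on $\Sigma$.

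> **Algorithm Sweep$(\eta,\delta)$**, for $\eta\in(0,\frac12]$ and $\delta\in(0,1)$.
>
> Set $D=\lceil8\log_2(1/\eta)\rceil+16$, $R=\lceil400\eta^{-4}\ln(2d/\delta)\rceil$ and $\mathcal L_1=\{u\}$. For $i=1,\dots,d$:
>
> 1. *Fit.* Apply Lemma 2 to $P_{\le i}$ and $\mathcal L_i$, with $\tau=\eta$ and failure probability $\delta/(2d)$. Call the result $Q_{[i]}$.
> 2. *Seed.* If $i<d$, draw $R$ independent points $x$ from $Q_{[i]}$. Let $\mathcal L_{i+1}$ consist of the $R$ distributions $Q_{[i]}^{\,x}\otimes u$ and the uniform distribution on $\Sigma^{i+1}$.
>
> Output $Q=Q_{[d]}$.

Each call to Lemma 2 has $N\le(R+1)(ds)^D$. The running time is therefore $(ds)^{O(\log(1/\eta))}\,\mathrm{polylog}(2/\delta)$. The next theorem says that the output accounts for any product distribution visible in the data.

**Theorem 1.** *Let $P$ be any distribution and $p$ a product distribution with $A(p,P)\ge\eta$. With probability at least $1-\delta$ over the run of* Sweep$(\eta,\delta)$*, there is a function $f$ with*

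$$\|f\|\le1,\qquad\|f-\sqrt p\|\le\eta^2/10,\qquad\mathbb E_P[f^2/Q]\le1+\eta .$$

(Proof in Appendix, Section VI.)

**Learning the mixture.** Applying Theorem 1 to each visible component gives our main result.

**Theorem 2.** *Let $k\ge1$ and $\varepsilon,\delta\in(0,\frac12]$. The algorithm* Sweep$(\varepsilon/(6\sqrt k),\delta/k)$ *runs in time*

$$(ds)^{O(\log(k/\varepsilon))}\,\mathrm{polylog}(1/\delta).$$

*For every distribution $P$ on $\Sigma^d$ and every $M\in\mathcal M_k$, its output satisfies, with probability at least $1-\delta$,*

$$\min\{A(P,Q),\,A(M,Q)\}\ge A(P,M)^2-\varepsilon. \tag{4}$$

*In particular, with that probability, $F_0(P,Q)\le2\min_{M\in\mathcal M_k}F_0(P,M)+\varepsilon$.*

(Proof in Appendix, Section VII.) If $P$ is obtained from $M$ by moving a fraction $\nu$ of its mass arbitrarily, (4) gives $F_0(M,Q)\le2\nu+\varepsilon$. The error is free of $d$ and $k$, and the algorithm does not need to know $\nu$.

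**Clustering.** The map $x\mapsto Q^x$ sends a single observation close to the component that generated it. Closeness is measured by the separable divergence

$$\Delta(p,q)^2=\sum_{j=1}^dF_0(p_j,q_j).$$

Note that $\Delta$ is a Euclidean distance between the vectors of square roots of the marginals.

**Theorem 3.** *Let $w\in(0,1]$, $\delta\in(0,\frac12]$ and $\lambda=\ln(20\,w^{-1/2}\delta^{-3/2})$. Let $Q$ be the output of* Sweep$(w\delta,\delta/4)$*. If a product distribution $p$ satisfies $P\ge wp$ pointwise, then*

$$\Delta(p,Q^x)^2\le\lambda$$

*with probability at least $1-\delta$ over the run and an independent $x\sim p$.*

*Suppose further that $P\ge wp^{(z)}$ for each $z$, and that $\Delta(p^{(z)},p^{(z')})^2>16\lambda$ whenever $z\ne z'$. Then, for $x\sim p^{(z)}$ and $x'\sim p^{(z')}$, the test $\Delta(Q^x,Q^{x'})^2\le4\lambda$ decides whether $z=z'$ with error probability at most $2\delta$.*

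(Proof in Appendix, Section VIII.) The mass of $P$ outside the components is arbitrary and may be the majority.

For $\delta=w^{\Theta(1)}$, the separation has the best possible order. Indeed, if $F_0(p_j,p'_j)\le\frac12$ for all $j$, then every test between two known, equally likely components $p,p'$ errs with probability at least $A(p,p')^2/4\ge e^{-4\Delta(p,p')^2}/4$.

**Real-valued coordinates.** For $B\ge1$, call a density on $\mathbb R$ *$B$-regular* if it is unimodal, has finite standard deviation $\sigma$, and is bounded by $B/\sigma$. Every log-concave density is $1$-regular (Lovász and Vempala, 2007, Lemma 5.5). This includes Gaussian, exponential and Laplace densities, as well as the co-densities of the $t$-exponential and $t$-Gaussian TEMs.

**Theorem 4.** *There is an algorithm running in time $(Bdk/\varepsilon)^{O(\log(k/\varepsilon))}$ with the following guarantee. For every density $P$ on $\mathbb R^d$ and every mixture $M$ of $k$ products of $B$-regular densities, its output satisfies (4) with probability at least $9/10$.*

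(Proof in Appendix, Section IX.) Locations and scales are unrestricted, and the shape may differ for every coordinate of every component. In particular, mixtures of axis-aligned Gaussians are robustly learnable in quasi-polynomial time.

## 6 Optimality

A *statistical query* algorithm with tolerance $\tau$ sees $P$ only through expectations of $[-1,1]$-valued functions, each given to within $\tau$. By Lemma 2, Sweep is such an algorithm.

**Theorem 5.** *Let $s=2$ and $r=\lfloor\log_2k\rfloor+1\le d$.*

*(a) Suppose a statistical query algorithm with $T$ queries of tolerance $\tau$ achieves $F_0(P,Q)\le1/10$ with probability at least $2/3$ for every $P\in\mathcal M_k$. Then $T/\tau^2+16\ge\frac23\binom dr$.*

*(b) For every learner using $m\ge1$ samples, whatever its running time, there are a distribution $P$ and $M\in\mathcal M_k$ with $A(P,M)^2=k/(k+1)$ and*

$$\mathbb E\,A(P,Q)\le A(P,M)^2+4\sqrt m\,2^{-(d-r)/4}.$$

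(Proof in Appendix, Section X.) Part (a) is the classical parity bound (Blum et al., 1994), whose bearing on mixtures was noted by Chen and Moitra (2019). We include it for completeness. For $d\ge r^2$ and $k^{-O(1)}\le\varepsilon\le1/10$, it combines with Theorem 2 to give statistical query complexity $d^{\Theta(\log k)}$.

Part (b) shows that the square in (4) is necessary. For $F_0$, it excludes any factor below $1+\sqrt{k/(k+1)}$ with $2^{o(d)}$ samples, and this quantity tends to 2. The proof is a birthday argument of the kind used for total variation by Bousquet, Kane and Moran (2019).

## 7 Discussion

We comment first on the role of tempering, then on the limits of the results.

The choice $t=0$ is used in three places. The function we expand is $\sqrt p$, which always has norm one, whereas the likelihood ratio $p/q$ can have a huge second moment. The normalization of a co-density is quadratic, which makes the greedy step an eigenvector problem. Finally, the affinity is both an inner product and multiplicative over coordinates, which lets Lemmas 1, 3 and 4 feed one another.

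Our learner is improper: it returns a mixture of many co-densities rather than $k$ product distributions. Its sample size is quasi-polynomial, although polynomially many samples suffice with unlimited time. Under contamination $\nu$, its total variation error is $O(\sqrt{\nu+\varepsilon})$, and we do not obtain $O(\nu)+\varepsilon$. For exact mixtures with $\log(1/\varepsilon)\gg k^2$, the earlier exponent $O(k^2)$ remains the better one. The constants in our exponent are large, and we make no practical claim.

## 8 Conclusion

Mixtures of $k$ product distributions can be learned in time $(ds)^{O(\log(k/\varepsilon))}$. Robustness to arbitrary departures from the model costs nothing further in the order of the exponent, and comes with the optimal factor in squared Hellinger distance. Tempered exponential measures were introduced to make cluster centers robust. They also give a hypothesis class in which the whole mixture can be fitted globally. Components with dependent coordinates, such as Markov chains and trees, are a natural next target.

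## References

Amid, E., Nock, R., and Warmuth, M. (2022). Clustering above exponential families with tempered exponential measures. arXiv:2211.02765.

Bakshi, A., Bostanci, J., Kretschmer, W., Landau, Z., Li, J., Liu, A., O'Donnell, R., and Tang, E. (2025). Learning the closest product state. *STOC*.

Banerjee, A., Merugu, S., Dhillon, I., and Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*, 6.

Baraud, Y. and Birgé, L. (2018). Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Bousquet, O., Kane, D., and Moran, S. (2019). The optimal approximation factor in density estimation. *COLT*.

Chaudhuri, K. and Rao, S. (2008). Learning mixtures of product distributions using correlations and independence. *COLT*.

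Chen, S., Kontonis, V., and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

Chen, S. and Moitra, A. (2019). Beyond the low-degree algorithm: mixtures of subcubes and their applications. *STOC*.

Cryan, M., Goldberg, L., and Goldberg, P. (2001). Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 31.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *FOCS*.

Diakonikolas, I. and Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

Diakonikolas, I., Kane, D., and Stewart, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*.

Feldman, J., O'Donnell, R., and Servedio, R. (2006). PAC learning axis-aligned mixtures of Gaussians with no separation assumption. *COLT*.

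Feldman, J., O'Donnell, R., and Servedio, R. (2008). Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37.

Freund, Y. and Mansour, Y. (1999). Estimating a mixture of two product distributions. *COLT*.

Gatmiry, K., Kelner, J., and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Gordon, S., Jahn, E., Mazaheri, B., Rabani, Y., and Schulman, L. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*.

Hopkins, S. and Li, J. (2018). Mixture models, robustness, and sum of squares proofs. *STOC*.

Jacod, J. and Shiryaev, A. (2003). *Limit Theorems for Stochastic Processes*, second edition. Springer.

Jain, P. and Oh, S. (2014). Learning mixtures of discrete product distributions using spectral decompositions. *COLT*.

Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

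Kothari, P., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *STOC*.

Li, J. Q. and Barron, A. (1999). Mixture density estimation. *NIPS*.

Lindsay, B. (1983). The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Marteau-Ferey, U., Bach, F., and Rudi, A. (2020). Non-parametric models for non-negative functions. *NeurIPS*.

# Appendix

Section I collects elementary facts. Sections II to V prove Lemmas 1 to 4, and Sections VI to X prove Theorems 1 to 5.

## I Cheatsheet for affinities and mixtures of squares

Facts (A1) to (A3) hold for sums and for integrals alike.

**(A1) Inner product.** We have $A(P,Q)=\langle\sqrt P,\sqrt Q\rangle$. Hence $|A(M,P)-A(M',P)|\le\|\sqrt M-\sqrt{M'}\|$ for any distribution $P$. Also $\|\sqrt M-\sqrt{M'}\|^2\le\|M-M'\|_1$. For product distributions, $A(p,q)=\prod_jA(p_j,q_j)$.

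**(A2) Data processing.** Applying the same map to two distributions cannot decrease their affinity, by Cauchy–Schwarz on each fiber. In particular, $A(P,Q)\le\sqrt{P(E)}+\sqrt{Q(E^c)}$ for every event $E$.

**(A3) Mixing.** For weights $w_z\ge0$ and real functions $f_z,g_z$,

$$\Big\|\sqrt{\textstyle\sum_zw_zf_z^2}-\sqrt{\textstyle\sum_zw_zg_z^2}\Big\|^2\le\sum_zw_z\|f_z-g_z\|^2 .$$

This is the reverse triangle inequality in $\ell^2(w)$, applied at each point.

**(A4) Marginals.** For $Q$ as in (1), orthonormality gives

$$Q(x_1,\dots,x_j)=\sum_q\sum_{a,b}W^q_{ab}\,\mathbf 1[a_l=b_l\text{ for all }l>j]\prod_{l\le j}e_{l,a_l}(x_l)\,e_{l,b_l}(x_l),$$

where each term uses the bases of its own $q$. Conditional probabilities are ratios of these quantities. So evaluating $Q$, sampling from it and computing $Q^x$ each take time $\mathrm{poly}(N,d,s)$.

## II Proof of Lemma 1

Write $\sqrt{p_j}=\sum_lc_{j,l}\,e_{j,l}$. Then $\sum_lc_{j,l}^2=1$ and $c_{j,0}=A(p_j,q_j)$. The coefficient of $e_a^q$ in $\sqrt p$ is $c_a=\prod_jc_{j,a_j}$. Therefore

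$$\|f-\sqrt p\|^2=\sum_{|a|>D}c_a^2\le2^{-D-1}\sum_a2^{|a|}c_a^2=2^{-D-1}\prod_j(2-c_{j,0}^2).$$

To finish, use $2-y\le\min\{2,1/y\}$ for $y\in[0,1]$. ∎

## III Proof of Lemma 2

Put

$$\nu=\tau/8,\qquad\Lambda=N/\nu,\qquad U=\frac1N\sum_{q\in\mathcal L}\sum_{|a|\le D}(e_a^q)^2 .$$

Then $U\in\mathcal Q_D(\mathcal L)$, and $U>0$ because $\mathcal L$ contains the uniform distribution. Cauchy–Schwarz gives $f^2\le NU$ for every unit vector $f$ of any $V_D(q)$. Hence every $G\in\mathcal Q_D(\mathcal L)$ satisfies $G\le NU$.

We maintain $G\in\mathcal Q_D(\mathcal L)$, initially $G=U$, and set $Q=(1-\nu)G+\nu U$.

**One round.** Using fresh samples, estimate the entries of the symmetric matrices

$$H^q_{ab}=\mathbb E_P[e_a^qe_b^q/Q]$$

to within $\nu/N$. The integrands are bounded by $\Lambda$ in absolute value, so the normalized tolerance is $\nu^2/N^2=\tau^2/(64N^2)$. Each estimated matrix is then within $\nu$ of $H^q$ in operator norm.

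By an approximate eigenvector computation, find $q$ and a unit vector $f\in V_D(q)$ whose estimated value of $\mathbb E_P[f^2/Q]$ is within $\nu$ of the largest such value.

- If this estimate is at most $1+6\nu$, stop and output $Q$. The true maximum is at most $1+8\nu=1+\tau$, which is (2).
- Otherwise, replace $G$ by $(1-h)G+hf^2$, where $h=\nu/\Lambda^2$.

**Progress.** In the second case, $\mathbb E_P[f^2/Q]>1+5\nu$, while $G/Q\le1/(1-\nu)\le1+2\nu$. The update multiplies $Q$ by $1+y$, where

$$y=h(1-\nu)(f^2-G)/Q .$$

We have $|y|\le h\Lambda\le\frac12$ and $\mathbb E_Py\ge3h\nu(1-\nu)\ge2h\nu$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, the potential $\mathbb E_P\ln(Q/U)$ increases by at least

$$2h\nu-h^2\Lambda^2=\nu^2/\Lambda^2 .$$

The potential starts at $0$ and never exceeds $\ln N$. If all estimates are accurate, the procedure thus stops within $1+\Lambda^2\nu^{-2}\ln N$ rounds. We stop it there in any case. By Hoeffding's inequality and a union bound, $\mathrm{poly}(N/\tau)\log(2/\delta)$ samples per round make all estimates accurate with probability at least $1-\delta$. ∎

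## IV Proof of Lemma 3

Pointwise, $\sqrt{PM}=(PM/Q)^{1/4}\cdot M^{1/4}\cdot(PQ)^{1/4}$. Hölder's inequality with exponents $4,4,2$ gives

$$A(P,M)\le C^{1/4}\,A(P,Q)^{1/2}.$$

Exchanging $P$ and $M$ gives the other bound. The same proof works for integrals. ∎

## V Proof of Lemma 4

Since $Q(x)=\prod_jQ_j^x(x_j)$, the summand in (3) equals

$$\prod_{j=1}^d\frac{\sqrt{p_j(x_j)\,Q_j^x(x_j)}}{A(p_j,Q_j^x)} .$$

The denominators are positive because $Q>0$. The distribution $Q_j^x$ depends only on $x_1,\dots,x_{j-1}$, so the $j$th factor sums to one over $x_j$. Summing over $x_d,x_{d-1},\dots,x_1$ in turn proves (3).

Now let $E=\{x:A(p,Q^x)\ge\gamma/2\}$. By (3), $\sum_{x\notin E}\sqrt{p(x)Q(x)}\le\gamma/2$. Hence

$$\gamma/2\le\sum_{x\in E}\sqrt{p(x)Q(x)}\le\sqrt{Q(E)}. \qquad∎$$

## VI Proof of Theorem 1

Say that round $i$ is *well seeded* if some $q\in\mathcal L_i$ satisfies

$$\prod_{j<i}A(p_j,q_j)\ge\eta^2/20 .$$

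Round 1 is well seeded, since the product is empty. Suppose that round $i$ is well seeded with witness $q$, and that its call to Lemma 2 succeeds.

**Step 1: approximation.** Let $f$ be the projection of $\sqrt{p_{\le i}}$ on $V_D(q)$. Apply Lemma 1, bounding the factor of coordinate $i$ by 2. Since $2^{-D}\le2^{-16}\eta^8$,

$$\|f-\sqrt{p_{\le i}}\|^2\le2^{-D}\cdot400\,\eta^{-4}\le\eta^4/100 .$$

Moreover $\|f\|\le1$, and (2) gives $\mathbb E_{P_{\le i}}[f^2/Q_{[i]}]\le1+\eta$. For $i=d$, these are the three claims of the theorem.

**Step 2: overlap.** By (A2), $A(p_{\le i},P_{\le i})\ge\eta$. We also have $\big\||f|-\sqrt{p_{\le i}}\big\|\le\eta^2/10$, so (A1) gives $A(f^2,P_{\le i})\ge\eta/2$. Lemma 3 with $M=f^2$ and $C=3/2$ yields

$$A(f^2,Q_{[i]})\ge\frac{\eta^2}{4\sqrt{3/2}}\ge\frac{\eta^2}5 .$$

By (A1) again, $A(p_{\le i},Q_{[i]})\ge\eta^2/10$.

**Step 3: reseeding.** By Lemma 4 with $\gamma=\eta^2/10$, each draw $x\sim Q_{[i]}$ satisfies $A(p_{\le i},Q_{[i]}^{\,x})\ge\eta^2/20$ with probability at least $\eta^4/400$. One such draw makes round $i+1$ well seeded. All $R$ draws fail with probability at most $e^{-R\eta^4/400}\le\delta/(2d)$.

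Conditionally on the past, each fitting step and each seeding step fails with probability at most $\delta/(2d)$. A union bound completes the proof. ∎

## VII Proof of Theorem 2

Let $\eta=\varepsilon/(6\sqrt k)$. The running time follows from that of Sweep.

Write $M=\sum_zw_zp^{(z)}$ and let $Z=\{z:A(p^{(z)},P)\ge\eta\}$. By Theorem 1 and a union bound, with probability at least $1-\delta$ every $z\in Z$ has a function $f_z$ with

$$\|f_z\|\le1,\qquad\big\|f_z-\sqrt{p^{(z)}}\big\|\le\eta,\qquad\mathbb E_P[f_z^2/Q]\le1+\eta. \tag{5}$$

The rest of the proof uses only (5). Put

$$M_Z=\sum_{z\in Z}w_zp^{(z)},\qquad M'=\sum_{z\in Z}w_zf_z^2 .$$

Then $M'$ has mass at most one and $\mathbb E_P[M'/Q]\le1+\eta$. By (A3), $\|\sqrt{M'}-\sqrt{M_Z}\|\le\eta$.

Pointwise, $\sqrt M\le\sqrt{M_Z}+\sum_{z\notin Z}\sqrt{w_z\,p^{(z)}}$. Since $\sum_z\sqrt{w_z}\le\sqrt k$,

$$A(P,M)\le A(P,M_Z)+\eta\sqrt k\le A(P,M')+2\eta\sqrt k .$$

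All these affinities lie in $[0,1]$, so $A(P,M')^2\ge A(P,M)^2-4\eta\sqrt k$. Lemma 3 and $(1+\eta)^{-1/2}\ge1-\eta/2$ now give

$$\min\{A(P,Q),A(M',Q)\}\ge A(P,M)^2-4\eta\sqrt k-\eta/2 .$$

Finally, $A(M,Q)\ge A(M_Z,Q)\ge A(M',Q)-\eta$. The total loss is at most $6\eta\sqrt k=\varepsilon$, which proves (4).

For the last claim, take a minimizer $M$ in the compact set $\mathcal M_k$ and use $1-y^2\le2(1-y)$. ∎

## VIII Proof of Theorem 3

Let $\eta=w\delta$. Since $A(p,P)\ge\sqrt w\ge\eta$, Theorem 1 provides its function $f$, except with probability $\delta/4$. Fix such a run. For $x\sim p$, each of the following holds except with probability $\delta/4$.

1. $f(x)^2\ge p(x)/4$. Where this fails, $p\le4(f-\sqrt p)^2$. The failure probability is therefore at most $4\eta^4/100\le\delta/4$.
2. $f(x)^2/Q(x)\le6/(w\delta)$. This is Markov's inequality, since $\mathbb E_p[f^2/Q]\le w^{-1}\mathbb E_P[f^2/Q]\le3/(2w)$.
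3. $\sqrt{Q(x)/p(x)}\,/A(p,Q^x)\le4/\delta$. This is Markov's inequality, since the left side has mean one by (3).

The first two statements give $Q(x)/p(x)\ge w\delta/24$. The third then gives

$$A(p,Q^x)\ge\frac\delta4\sqrt{\frac{w\delta}{24}}\ge e^{-\lambda}.$$

Since $1-y\le-\ln y$, we conclude that $\Delta(p,Q^x)^2\le-\ln A(p,Q^x)\le\lambda$.

For the second claim, with probability at least $1-2\delta$, both $Q^x$ and $Q^{x'}$ lie within distance $\sqrt\lambda$ of their components. By the triangle inequality, $\Delta(Q^x,Q^{x'})$ is then at most $2\sqrt\lambda$ if $z=z'$, and greater than $2\sqrt\lambda$ otherwise. ∎

## IX Proof of Theorem 4

Let $\eta=\varepsilon/(6\sqrt k)$, $\alpha=\eta^4/16$ and $L=\lceil12Bd/\alpha^2\rceil$.

**The algorithm.** Draw $\lceil4\eta^{-4}\ln(20dk)\rceil$ independent pairs $(x,x')$ of samples from $P$. For each pair and each $j$, cut the $j$th axis at the points

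$$x_j+|x_j-x_j'|\cdot l/L,\qquad l\in\mathbb Z,\ |l|\le L^2 .$$

Add arbitrary cuts so that all axes have the same number $s=\mathrm{poly}(Bdk/\varepsilon)$ of cells. On each cell, fix a positive probability density, uniform if the cell is bounded. Let $c(x)\in\Sigma^d$ list the cells containing the coordinates of $x$, and let $\rho(x)$ be the product of their densities at $x$.

Run Sweep$(\eta,1/(20k))$ on fresh samples of $c(x)$, and call the result $Q^\flat$. Output $Q(x)=Q^\flat(c(x))\rho(x)$. The running time is as claimed.

**A good pair exists.** Fix a component $p$ of $M$ with $A(p,P)\ge\eta$, and a coordinate $j$. Let $p_j$ have mean $\mu$ and standard deviation $\sigma$. Let $E$ be the event

$$|x_j-\mu|\le\sigma/\sqrt\alpha,\qquad|x_j'-\mu|\le\sigma/\sqrt\alpha,\qquad|x_j-x_j'|\ge\alpha\sigma/B .$$

By Chebyshev's inequality and $p_j\le B/\sigma$, its complement has probability at most $4\alpha=\eta^4/4$ under $p_j\otimes p_j$. Let $P_j$ be the $j$th marginal of $P$. By (A1) and (A2),

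$$\eta^2\le A(P_j\otimes P_j,\ p_j\otimes p_j)\le\sqrt{(P_j\otimes P_j)(E)}+\eta^2/2 .$$

So each pair satisfies $E$ with probability at least $\eta^4/4$. With probability at least $19/20$, each of the at most $dk$ choices of $(p,j)$ has such a pair.

**The histogram is accurate.** The grid of such a pair has mesh at most $2\sigma/(L\sqrt\alpha)$. Its range contains the interval $\mu\pm L\alpha\sigma/(2B)$. Let $\bar p_j$ be obtained from $p_j$ by redistributing the mass of each cell according to that cell's fixed density.

Inside the range, the $L^1$ error is at most the mesh times the sum of the oscillations of $p_j$ on the cells. By unimodality, this sum is at most $2B/\sigma$. Outside the range, the error is at most twice the mass of $p_j$ there. Hence

$$\|\bar p_j-p_j\|_1\le\frac{4B}{L\sqrt\alpha}+2\Big(\frac{2B}{L\alpha}\Big)^2\le\frac\alpha d .$$

For $\bar p=\bigotimes_j\bar p_j$, this gives $\|\bar p-p\|_1\le\alpha$. By (A1), $\|\sqrt{\bar p}-\sqrt p\|\le\eta^2/4$.

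**Conclusion.** The image of $p$ under $c$ is a product distribution. By (A2), its affinity with the image of $P$ is at least $\eta$. With probability at least $19/20$, Theorem 1 provides a function $f^\flat$ on $\Sigma^d$ for every such component.

Put $f(x)=f^\flat(c(x))\sqrt{\rho(x)}$. This lifting is an isometry into $L^2(\mathbb R^d)$, and it sends the square root of the image of $p$ to $\sqrt{\bar p}$. Thus $\|f\|\le1$ and

$$\|f-\sqrt p\|\le\eta^2/10+\eta^2/4\le\eta .$$

The factor $\rho$ cancels in $f^2/Q$, so $\mathbb E_P[f^2/Q]\le1+\eta$. This establishes (5), and the rest of Section VII applies with integrals in place of sums. ∎

## X Proof of Theorem 5

Take $\Sigma=\{-1,1\}$ and let $U$ be uniform on $\Sigma^d$.

**(a)** For $|S|=r$, let $\chi_S(x)=\prod_{j\in S}x_j$ and $P_S=(1+\chi_S)U$. This is a mixture of $2^{r-1}\le k$ uniform distributions on subcubes, so $P_S\in\mathcal M_k$.

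Let the oracle answer a query $g$ with $\mathbb E_Ug$ whenever that answer is allowed. Fix the algorithm's coins, and consider the run in which every answer is $\mathbb E_Ug$. Let $Q$ be its output.

We have $\mathbb E_{P_S}g-\mathbb E_Ug=\mathbb E_U[g\chi_S]$. By Parseval's identity, this exceeds $\tau$ in absolute value for at most $\tau^{-2}$ sets $S$. So the run on $P_S$ outputs $Q$ for all but at most $T/\tau^2$ sets.

Next, $\sqrt{P_S}=(1+\chi_S)\sqrt{U/2}$. Hence $A(P_S,Q)\ge9/10$ forces

$$\langle\chi_S\sqrt U,\sqrt Q\rangle\ge0.9\sqrt2-1>1/4 .$$

By Bessel's inequality, this holds for at most 16 sets. For each choice of coins, the algorithm therefore succeeds on at most $T/\tau^2+16$ sets. Averaging over the coins proves (a).

**(b)** Since $2^r\ge k+1$, there are disjoint subcubes $C_1,\dots,C_{k+1}$ of size $n=2^{d-r}$. Let $U_l$ be uniform on $C_l$. Put $\mu=m/\sqrt n$. We may assume $\mu\le1$, since the claim is otherwise trivial.

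Let $K=\lceil m\sqrt n\rceil$. Choose $J$ uniformly in $\{1,\dots,k+1\}$, and then $y_1,\dots,y_K$ independently from $U_J$. Define

$$P=\frac1{k+1}\Big(\sum_{l\ne J}U_l+\frac1K\sum_{i=1}^K\mathbf 1_{\{y_i\}}\Big),\qquad M=\frac1k\sum_{l\ne J}U_l .$$

Then $A(P,M)^2=k/(k+1)$. For every distribution $Q$,

$$A(P,Q)\le\sum_{l\ne J}\sqrt{\frac{Q(C_l)}{k+1}}+\sum_{i=1}^K\sqrt{\frac{Q(y_i)}K}. \tag{6}$$

Generate each sample by drawing a uniform label $l$ and a uniform index $i\le K$. Return $y_i$ if $l=J$, and a fresh point of $U_l$ otherwise. The $m$ indices are distinct except with probability at most $m^2/K\le\mu$. Condition on any distinct values for them.

The samples are then independent draws from $\frac1{k+1}\sum_lU_l$, and they are independent of $J$. So $Q$ is independent of $J$, and the first sum in (6) has expectation

$$\frac k{k+1}\,\mathbb E\sum_l\sqrt{\frac{Q(C_l)}{k+1}}\le\frac k{k+1}.$$

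In the second sum, the drawn indices contribute at most $m/\sqrt K\le\sqrt\mu$. Given $J$ and $Q$, every other $y_i$ is uniform on $C_J$, so $\mathbb E\sqrt{Q(y_i)}\le n^{-1/2}$. These indices contribute at most $\sqrt{K/n}\le\sqrt{2\mu}$.

Altogether,

$$\mathbb E\,A(P,Q)\le\frac k{k+1}+\mu+\sqrt\mu+\sqrt{2\mu}\le\frac k{k+1}+4\sqrt\mu .$$

Some choice of $J,y_1,\dots,y_K$ gives a value at most this average, which proves (b). ∎
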